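# Exact Asymptotics for Active Learning of Boundary Fragments with a Linear Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric active learning is understood mainly through rates of convergence. This paper identifies the statistical experiment behind the rates, and the exact minimax risk, in the following setting. The features are uniform on $[0,1]^d$, the decision boundary is the graph of a function, and the conditional probability crosses $1/2$ with a nonzero slope.

First, suppose that the slope is known, the crossing is linear up to a quadratic remainder, and the boundary has Hölder smoothness $\alpha>(d-1)/2$. With a budget larger by a factor $1+o(1)$, actively chosen labels can then reproduce, in total variation, every sequential Gaussian regression experiment on the boundary function. For the logistic link, regression can in turn reproduce every labeling strategy, and this fails when $\alpha\le(d-1)/2$.

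Second, for periodic Sobolev boundaries of any order $\alpha\ge1$, and under mild Hölder conditions on the boundary, the slope and the remainder, we find the minimax excess risk up to a factor $1+o(1)$. A single algorithm attains it without knowing the smoothness, the radius or the slope.

**Index Terms**

Active Learning, Asymptotic Equivalence, Pinsker Constant, Sequential Design

## I. Introduction

A passive learner receives its examples in advance. An active learner decides which example to label next after seeing the previous answers. This feedback can reduce the number of labels needed, but it makes the information in the data hard to describe, because every strategy generates a different experiment.

As an illustration, suppose that we want to know which dose of a treatment makes a response more likely than not, as a function of the other characteristics of a subject. The answer is a surface in the space of characteristics and doses. We never observe its height. We only choose a point and see a binary outcome, which is almost a fair coin flip near the surface. How much is such an outcome worth, compared with a noisy measurement of the height? Which parts of the surface should receive the most trials?

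Castro and Nowak [1] gave the basic rates for this problem. Let the boundary have smoothness $\alpha$, let $\rho=(d-1)/\alpha$, and let the conditional probability move away from $1/2$ like the power $\kappa-1$ of the distance to the boundary. They showed that the minimax excess risk with $n$ labels is $n^{-\kappa/(2\kappa+\rho-2)}$, up to a logarithmic factor. They singled out $\kappa=2$ as the case most likely to occur in practice, and raised the problem of adapting to unknown regularity. Locatelli, Carpentier and Kpotufe [2] obtained adaptation, again up to logarithmic factors. Rates for other classes appear in [3]–[7].

In this paper we give an exact first-order theory for $\kappa=2$. We assume uniform features, a boundary that is the graph of a function $g$, and a conditional probability with slope $b(x)>0$ where it crosses $1/2$ above the point $x$. There are two main results.

The first is that one label is worth one observation of $g(x)$ in Gaussian noise of variance $1/(4b(x)^2)$. Assume that $b$ is known, the crossing is linear up to a quadratic remainder, and $g$ is Hölder smooth with $\rho<2$. Then labels can simulate any sequential regression strategy, and for the logistic link the converse holds too (Theorem 1). So every bounded decision problem about the boundary has the same asymptotic minimax risk in the two settings, up to a factor $1+o(1)$ in the budget. The two-way simulation fails when $\rho\ge2$ (Theorem 2).

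The second result holds on both sides of this threshold. Let $g$ belong to a periodic Sobolev ball of order $\alpha\ge1$ and radius $L$. Under the mild Hölder conditions of Section IV, the minimax excess risk is

$$
(1+o(1))\,\frac{2+\rho}{\rho}\,L^2\left(\frac{c_{d-1}\,\rho}{4(1+\rho)(2+\rho)L^2\,n}\Big(\int b^{(\rho-2)/4}\Big)^2\right)^{\frac{2}{2+\rho}},
$$

where $c_m$ is the volume of the unit ball of $\mathbb R^m$ divided by $(2\pi)^m$ (Theorems 3 and 4). One algorithm attains this value knowing only $n$ and $d$. The formula corresponds to spreading labels along the boundary with density proportional to $b^{(\rho-2)/4}$. Thus the noisier parts get more labels when $\rho<2$, and the cleaner parts get more when $\rho>2$.

Several lines of work are related to ours. For a single threshold, the variance $1/(4b^2n)$ is classical in stochastic approximation [8], [9]. Sharp constants for noisy binary search are given in [10], [11], and analytic edges with a jump are studied in [12].

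Asymptotic equivalence in the sense of Le Cam [13] is known for passive regression [14], [15], including binary responses [16]. It is known to fail at the critical smoothness [17]. Limit experiments with feedback have been obtained for parametric local alternatives and finitely many arms [18], [19].

The exact risk over Sobolev balls in white noise is due to Pinsker [20]. The closest precedents for our second result are its extensions to heteroscedastic regression [21] and to sequential design [22]. There the function is observed directly, and the best design does not depend on the smoothness. Neither is true here.

Section II sets up the problem. Section III compares labels with regression, and Section IV determines the minimax risk. Section V contains closing remarks. The main proofs are in the Appendices.

## II. Problem Formulation

Let $d\ge2$ and $m=d-1$. We write a feature as $(x,z)\in[0,1]^m\times[0,1]$ and take its distribution to be uniform. Let $\eta(x,z)$ be the probability of the label $1$. The Bayes set is $G^*=\{\eta\ge1/2\}$, and the excess risk of a measurable set $G$ is

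$$
\mathcal E(G)=\int_{G\Delta G^*}|2\eta-1|.
$$

We assume that there are a *boundary function* $g$ and a *slope* $b$ such that, for constants $\Lambda\ge4$ and $\gamma\in(0,1]$ and for all $(x,z)$,

$$
1/\Lambda\le g(x)\le1-1/\Lambda,\qquad 1/\Lambda\le b(x)\le\Lambda, \tag{1}
$$

$$
(\eta(x,z)-1/2)\,\mathrm{sign}(z-g(x))\ge|z-g(x)|/\Lambda, \tag{2}
$$

$$
|\eta(x,z)-1/2-b(x)(z-g(x))|\le\Lambda|z-g(x)|^{1+\gamma}. \tag{3}
$$

Then $G^*$ is the epigraph of $g$, and the two-sided noise condition of [1] holds with $\kappa=2$. Apart from (2) and (3), the shape of $\eta$ is arbitrary and unknown.

An important example is the *logistic model*

$$
\eta_g(x,z)=\tfrac12+\tfrac12\tanh\big(2b(x)(z-g(x))\big). \tag{4}
$$

Whenever a slope $b$ is fixed in advance, we take $\Lambda$ large enough that (4) satisfies (2) and (3).

We consider three ways of collecting data with budget $n$. In each, a *strategy* chooses its next query from the earlier answers and its own random seed. Each answer has fresh noise.

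**(L) Labels.** The learner makes $n$ queries $(x,z)$. Each returns a Bernoulli variable with mean $\eta(x,z)$.

**(R) Regression.** The learner makes $n$ queries $x$. Each returns $g(x)+\xi/(2b(x))$, with $\xi$ standard normal.

**(W) White noise.** In each of finitely many rounds the learner chooses a finite measure $\nu$ on $[0,1]^m$. It observes a Gaussian process $Z(f)$, indexed by continuous functions $f$, with

$$
\mathbb EZ(f)=\int fg\,d\nu,\qquad \mathrm{Cov}(Z(f),Z(f'))=\int\frac{ff'}{4b^2}\,d\nu.
$$

The masses of the chosen measures add up to at most $n$.

Model (R) is the case of (W) in which every $\nu$ is a unit point mass. A single round with $\nu=n\,p(x)dx$ gives the usual white noise model with design density $p$.

Throughout, $\alpha\ge1$, $\rho=m/\alpha$ and $\ell=\lceil\log n\rceil$. The norm $\|\cdot\|$ is the $L_2$ norm or the corresponding operator norm. The notation $\tilde O$ hides powers of $\log n$. Implied constants may depend on the class, but not on its members. An event is *negligible* if its probability decays faster than every power of $n$.

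## III. Equivalence with Regression

The *transcript* of a strategy consists of its seed, queries and answers. The following definition adapts Le Cam's comparison of experiments to feedback. Unlike the classical definition, it allows $o(n)$ extra observations.

**Definition 1.** *Model A* simulates *model B over a class $\mathcal P$ if there are sequences $n'=(1+o(1))n$ and $\varepsilon_n\to0$ with the following property. For every B-strategy with budget $n$, some A-strategy with budget $n'$ produces an output whose law is within $\varepsilon_n$, in total variation, of the law of the B-transcript, for all $\eta\in\mathcal P$.*

### A. Labels and Brownian paths

Our tool is the Skorokhod embedding of a coin flip, used in both directions. Let $P_\beta$ be the law of a Brownian motion with drift $\beta$ and unit variance, started at $0$ and stopped at the time $\tau$ when it leaves $(-1,1)$. Let $S\in\{-1,1\}$ be the exit point. Under $P_0$, $S$ is a fair sign independent of $\tau$, and $\tau$ has mean one and exponential tails.

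**Lemma 1.**

*(a) We have $P_\beta(S=1)=(1+\tanh\beta)/2$, and $\tau$ is stochastically no larger under $P_\beta$ than under $P_0$.*

*(b) Let $Y$ be Bernoulli with mean $\eta$, and draw a path from $P_0(\,\cdot\mid S=2Y-1)$. Under the resulting law $Q$, the time $\tau$ has the same law as under $P_0$, and*

$$
\mathrm{KL}(Q\|P_\beta)=\mathrm{KL}\Big(\mathrm{Ber}(\eta)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1+\tanh\beta}2\big)\Big)+\frac{\beta^2}2-\log\cosh\beta.
$$

*Proof:* By Girsanov's formula,

$$
\frac{dP_\beta}{dP_0}=e^{\beta S-\beta^2\tau/2}=(1+S\tanh\beta)\cdot\cosh(\beta)\,e^{-\beta^2\tau/2}.
$$

The two factors are the marginal densities of $S$ and $\tau$, and the second is nonincreasing in $\tau$. This gives (a). For (b), note that $dQ/dP_0=1+S(2\eta-1)$, and take the $Q$-expectation of the logarithm of the ratio. ∎

So a logistic label can be extracted from at most one unit of Brownian observation, on average. Conversely, near the boundary a label can be expanded into a Brownian path at a cost of order $\beta^4$. Paths can be joined and cut at arbitrary times, which lets us follow any adaptive strategy.

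### B. Smooth boundaries ($\rho<2$)

Let $\Sigma(L,\alpha)$ be the Hölder class of [1]. For each member and each $x$, the Taylor polynomial at $x$ of degree $\lceil\alpha\rceil-1$ has error at most $L|x'-x|^\alpha$ at every $x'$.

Fix a continuous slope $b$, known to the learner. Let $\mathcal H$ consist of all $\eta$ that satisfy (1)–(3) with this slope, with $\gamma=1$, and with $g\in\Sigma(L,\alpha)$. Let $\mathcal H_0\subset\mathcal H$ consist of the logistic models.

**Theorem 1.** *Let $\rho<2$.*

*(i) Model (L) simulates (W), and hence (R), over $\mathcal H$.*

*(ii) Model (R) simulates (L) over $\mathcal H_0$.*

The proof is in Appendix A. Part (ii) requires a fixed link, since regression says nothing about the shape of $\eta$. For worst-case questions about the boundary, this restriction costs nothing.

**Corollary 1.** *Let $\rho<2$. Consider any loss with values in $[0,1]$ that depends on a decision, on $g$, and possibly on $n$. Let $\mathcal M_n^A$ be the minimax risk over $\mathcal H$ in model A with budget $n$. There are $n'=(1+o(1))n$ and $\varepsilon_n\to0$, independent of the loss, such that*

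$$
\mathcal M^A_{n'}\le\mathcal M^B_n+\varepsilon_n\qquad\text{for all }A,B\in\{L,R,W\},
$$

*where the same loss is used on both sides.*

*Proof:* Part (i) gives the inequality for $(A,B)=(L,W)$, and it is trivial for $(W,R)$. Part (ii) gives it for $(R,L)$, because regression data depend only on $g$ and every boundary in $\mathcal H$ also occurs in $\mathcal H_0$. Chaining these three inequalities gives the rest. ∎

In particular, estimators, tests and confidence bands designed for white noise can be run on labels, with the same limiting error probabilities. For example, take $\nu=n\,p(x)dx$ with $p\propto1/b$. The simulated statistic $Z(1/p)/n$ is an asymptotically normal estimator of $\int g$, the volume of the negative class, with variance $(\int b^{-1})^2/(4n)$.

### C. Rough boundaries ($\rho\ge2$)

**Theorem 2.** *If $\rho\ge2$, then (R) does not simulate (L) over $\mathcal H_0$.*

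The proof, in Appendix B, adapts the sign-guessing idea of [17] to sequential designs. A rough boundary can carry one small bump for each observation. Labels reveal the signs of these bumps more often than Gaussian responses do, however the responses are allocated.

## IV. The Exact Minimax Risk

We now identify opposite faces of $[0,1]^m$. For a periodic function with Fourier coefficients $g_k$, put

$$
\|g\|_\alpha^2=\sum_{k\in\mathbb Z^m}|2\pi k|^{2\alpha}|g_k|^2.
$$

Fix $\gamma\in(0,1)$, which may be arbitrarily small. Let $\mathcal S=\mathcal S(\alpha,L,\gamma,\Lambda)$ consist of all $\eta$ satisfying (1)–(3) for which

- $g$ and $b$ are periodic and $\gamma$-Hölder with constant $\Lambda$, and
- $\|g\|_\alpha\le L$.

Let $\mathcal S_b$ be the subclass with slope $b$. Define

$$
B=\int b^{(\rho-2)/4},\qquad p^*=\frac{b^{(\rho-2)/4}}B,
$$

$$
\mu_n=\left(\frac{c_m\,\rho\,B^2}{4(1+\rho)(2+\rho)L^2n}\right)^{\frac1{2+\rho}},\qquad\Psi_n(b)=\Big(1+\frac2\rho\Big)L^2\mu_n^2. \tag{5}
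$$

### A. Minimax lower bound

**Theorem 3.** *Let $b$ be positive, periodic and $\gamma$-Hölder, and let $\Lambda$ be large enough in terms of $b$. For every $\alpha\ge1$ and $L>0$,*

$$
\inf\ \sup_{\eta\in\mathcal S_b}\mathbb E\,\mathcal E(\widehat G_n)\ge(1-o(1))\,\Psi_n(b).
$$

*The infimum is over all strategies in model (L) and all classifiers $\widehat G_n$. These may depend on $b$ and on the parameters of the class.*

The proof is in Appendix C. It uses the van Trees inequality [23], as was done for Pinsker's problem in [24]. The prior is tuned so that an extra label has the same marginal value everywhere along the boundary. Moving labels in response to the data therefore cannot lower the bound.

### B. Upper bound

The algorithm uses only $n$ and $d$. It has four steps, and the first three use $o(n)$ labels.

*Step 1: a coarse band.* Put $h=1/\lceil e^{\sqrt{\log n}}\rceil$ and $\Delta=e^{-(\log n)^{1/3}}$. Divide $[0,1]^m$ into cubes of side $h$. Above the center of each cube, and at every height that is a multiple of $h^2$, average $h^{-5}$ labels to get an estimate $\hat\eta$. On that cube, let $g_0$ be the lowest such height with $\hat\eta\ge1/2$, and let

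$$
\hat b=\frac{\hat\eta(g_0+h)-\hat\eta(g_0)}h.
$$

Let $\Pi$ denote pointwise clipping to the band $[g_0-\Delta,g_0+\Delta]$. Stop with an arbitrary output if these quantities are undefined, if $\hat b$ is not positive, or if the band leaves $[0,1]$.

The remaining steps use the following *measurement* at a function $f$ in the band, with density $p$ and size $r$. Draw $X_1,\dots,X_r$ independently from $p$, request the label $Y_i$ at $(X_i,f(X_i))$, and form the signed measure

$$
Z=f(x)\,dx-\frac1r\sum_{i=1}^r\frac{Y_i-1/2}{\hat b(X_i)\,p(X_i)}\,\delta_{X_i}.
$$

This is a noisy version of the Newton update $\mathcal Nf=f-(\eta(\cdot,f)-1/2)/\hat b$. Indeed, since $|Y_i-1/2|=1/2$, every bounded $\psi$ satisfies

$$
\mathbb E\int\psi\,dZ=\int\psi\,\mathcal Nf,\qquad\mathrm{Var}\int\psi\,dZ\le\frac1{4r}\int\frac{\psi^2}{\hat b^2p}. \tag{6}
$$

*Step 2: a pilot boundary.* Start from $f_0=g_0$. For $i=1,\dots,\ell$, take a measurement at $f_{i-1}$ with uniform density and size $\lfloor n/\ell^2\rfloor$. Compute its coefficients in the real trigonometric basis for $|k|\le n$, and soft-threshold them [25] at level $t_n=\ell^2/\sqrt n$. Apply $\Pi$ to the resulting function to get $f_i$. All later measurements are taken at $f_\ell$.

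*Step 3: choosing a design and a smoother.* A *candidate* is a triple

$$
a\in\{1,1+\ell^{-2},\dots,\ell\},\qquad\mu\in\{e^{-i/\ell}:0\le i\le\ell^2\},\qquad J\in\{2,\dots,\ell\}.
$$

Let $\chi_j$ be the periodic tensor-product hat functions with centers $x_j$ on the grid of spacing $1/J$. They are nonnegative and sum to one. Let $F_j$ be the trigonometric polynomial with coefficients

$$
\lambda_j(k)=\Big(1-\mu\,|2\pi k|^a\big/\sqrt{\hat b(x_j)}\Big)_+.
$$

The candidate's smoother and design are

$$
K(x,u)=\sum_j\chi_j(x)F_j(x-u),\qquad p\propto\hat b^{(m/a-2)/4}.
$$

We identify kernels with integral operators, and $\hat b$ with a multiplication operator. Put

$$
\mathcal V_K=\frac1{4n}\iint\frac{\hat b(x)K(x,u)^2}{\hat b(u)^2p(u)}\,du\,dx,\qquad A_K=K^{\top}\hat bK-K^{\top}\hat b-\hat bK.
$$

Take two independent measurements $Z_1,Z_2$ with uniform density and size $\lfloor n/\ell\rfloor$. Select the candidate that minimizes

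$$
\iint A_K(x,u)\,Z_1(dx)Z_2(du)+\mathcal V_K.
$$

This is unbiased risk estimation (see, e.g., [26]), applied to an experiment that has not yet been run.

*Step 4: the main sample.* Spend all remaining labels on one measurement $Z$ with the selected design. Output the epigraph $\widehat G_n$ of $\Pi(KZ)$, where $K$ is the selected smoother.

**Theorem 4.** *For every $\alpha\ge1$, $L>0$, $\gamma\in(0,1)$ and $\Lambda\ge4$, this algorithm satisfies*

$$
\limsup_{n\to\infty}\ \sup_{\eta\in\mathcal S(\alpha,L,\gamma,\Lambda)}\frac{\mathbb E\,\mathcal E(\widehat G_n)}{\Psi_n(b_\eta)}\le1,
$$

*where $b_\eta$ is the slope of $\eta$.*

The proof is in Appendix D. Together, Theorems 3 and 4 show that $\Psi_n(b)$ is the minimax risk to first order, and that not knowing $\alpha$, $L$ and $b$ costs nothing at this order.

The design $p^*$ balances two effects. A steep crossing makes labels more informative, which argues for fewer of them. It also makes errors more costly, so finer details of the boundary have to be resolved. The second effect dominates exactly when $\rho>2$. Since $p^*$ depends on the unknown smoothness, Step 3 selects the design together with the smoother.

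## V. Final Remarks

For boundary fragments with a linear crossing of known slope and $\rho<2$, active classification reduces to active Gaussian regression in one dimension less. The reduction covers all strategies and all bounded losses on the boundary. For $\rho\ge2$ the two-way simulation fails. The exact Sobolev risk nevertheless follows the same formula for all $\rho$, and is attained adaptively.

Our results concern $\kappa=2$, uniform features, and boundaries that are graphs. For a closed boundary of unknown shape we expect a surface integral to replace $B$, but we have not proved this. For other values of $\kappa$, the label probability is not locally linear in the boundary, and we do not know the exact constant. We also do not compute the constant for the excess risk over Hölder balls.

## Appendix A: Proof of Theorem 1

### A. Reduction to a grid

Tensor-product Lagrange interpolation of degree $\lceil\alpha\rceil$, on equally spaced nodes in a cube of side $h$, is bounded in the supremum norm and reproduces Taylor polynomials. Hence its error on $\Sigma(L,\alpha)$ is $O(h^\alpha)$. Its basis polynomials are $O(1/h)$-Lipschitz.

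Take $h=1/\lceil\ell\,n^{1/(2\alpha)}\rceil$. Partition $[0,1]^m$ into cubes of side $h$, and refine the interpolation grid by a factor $\ell$. Call the nodes $x_1,\dots,x_M$, and write $b_j=b(x_j)$. Then $M=\tilde O(n^{\rho/2})$, so $M\ell^2=o(n)$.

For a point $x$, let $I$ be the interpolation operator of its cube, and let $x^\circ$ be the nearest node in that cube. Define weights $w_j(x)$ by

$$
\bar g(x)=g(x^\circ)+Ig(x)-Ig(x^\circ)=\sum_jw_j(x)g(x_j).
$$

Only nodes in the cube of $x$ have nonzero weight, and

$$
\sum_j|w_j(x)|\le1+O(1/\ell),\qquad n\|\bar g-g\|_\infty^2=o(1). \tag{7}
$$

Put

$$
a_j(x)=|w_j(x)|\,\Big(\sum_i|w_i(x)|\Big)\frac{b(x)^2}{b_j^2}.
$$

Omitting terms with $w_j(x)=0$, and using the uniform continuity of $b$, we have uniformly in $x$

$$
\sum_j\frac{w_j(x)^2}{b_j^2\,a_j(x)}=\frac1{b(x)^2},\qquad\sum_ja_j(x)\le1+o(1). \tag{8}
$$

Replacing $g$ by $\bar g$ costs a Kullback–Leibler divergence of at most $2\Lambda^2\|\bar g-g\|_\infty^2$ per unit of budget. This holds both in (W) and for logistic labels. By the chain rule, Pinsker's inequality and (7), it therefore suffices to simulate the experiments with boundary $\bar g$.

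A *stream* at node $j$ is a Brownian motion with drift $g(x_j)$ and variance $1/(4b_j^2)$ per unit time. Streams at different nodes are independent. We always read a stream starting from its first unread time.

### B. Proof of part (ii)

In model (R) we can produce the streams exactly. Use successive responses at $x_j$ as the unit increments, and fill in with independent Brownian bridges. A response is requested only when reading enters its time interval. The number of responses is then at most $M$ plus the total time read.

Suppose that the labeling strategy queries $(x,z)$. Let $U_j$ be the unread part of stream $j$, shifted to start at zero. By (8),

$$
t\mapsto2b(x)\Big(zt-\sum_j\frac{w_j(x)}{a_j(x)}\,U_j(a_j(x)t)\Big)
$$

is a Brownian motion with unit variance and drift $2b(x)(z-\bar g(x))$. Run it until it leaves $(-1,1)$, and answer $1$ if it exits at $+1$. By Lemma 1(a), the answer has mean $\eta_{\bar g}(x,z)$. By the strong Markov property, the unread parts are again independent streams.

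Let $\tau_1,\dots,\tau_n$ be the exit times. By Lemma 1(a), their conditional means are at most one and their conditional variances are bounded. Hence $\sum_i\tau_i\le n+n^{2/3}$ with probability $1-O(n^{-1/3})$. On this event, (8) shows that $(1+o(1))n$ responses suffice. We abort if this budget is exceeded. All bounds are uniform in the strategy, which proves (ii).

### C. Proof of part (i)

*Streams produce white noise.* Suppose that the (W)-strategy chooses $\nu$. Read stream $j$ for a time $t_j=\int a_j\,d\nu$. When $t_j>0$, the increment divided by $t_j$ is a normal variable $V_j$ with mean $g(x_j)$ and variance $1/(4b_j^2t_j)$. When $t_j=0$, the weight $w_j$ vanishes $\nu$-almost everywhere and we omit the node.

The process $f\mapsto\sum_jV_j\int fw_j\,d\nu$ has mean $\int f\bar g\,d\nu$. By Cauchy–Schwarz and (8), its variance is

$$
\sum_j\frac{(\int fw_j\,d\nu)^2}{4b_j^2t_j}\le\int f^2\sum_j\frac{w_j^2}{4b_j^2a_j}\,d\nu=\int\frac{f^2}{4b^2}\,d\nu.
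$$

The missing covariance is thus positive semidefinite, and it does not depend on $g$. Adding an independent centered Gaussian process with that covariance gives exactly the required observation. Over all rounds, the time read is at most a deterministic number $t^*=(1+o(1))n$.

*A pilot.* We first use line searches and interpolation, as in [1]. Let $\delta=n^{-1/4}/\ell$, and take an interpolation grid with spacing of order $\delta^{1/\alpha}$. Above each node run $\lceil\log_2(1/\delta)\rceil$ steps of bisection, deciding each step by a majority of $\lceil\ell^2/\delta^2\rceil$ labels.

By (2) and Hoeffding's inequality, outside a negligible event every decision made at distance at least $\delta$ from the boundary is correct. The boundary then stays within $\delta$ of each search interval. Interpolating and clipping to $[0,1]$ gives $\hat g$ with $\|\hat g-g\|_\infty=O(\delta)$. The cost is

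$$
\tilde O(\delta^{-2-\rho})=\tilde O(n^{(2+\rho)/4})=o(n)
$$

labels. We condition on such a pilot.

*Labels produce streams.* Let $\beta_j=2b_j(\hat g(x_j)-g(x_j))$. Joining independent pieces with law $P_{\beta_j}$ gives a Brownian motion $X_j$ with drift $\beta_j$. Then $\hat g(x_j)t-X_j(t)/(2b_j)$ is a stream. Call this the ideal procedure, with pieces generated only as they are needed.

The actual procedure makes each piece from one label at $(x_j,\hat g(x_j))$, as in Lemma 1(b). We have $\beta_j=O(\delta)$, and (3) with $\gamma=1$ gives

$$
|2\eta(x_j,\hat g(x_j))-1-\tanh\beta_j|=O(\delta^2).
$$

By Lemma 1(b), each actual piece has divergence $O(\delta^4)$ from an ideal one.

Abort both procedures if they need more than $n_1=\lceil t^*+n^{2/3}+M\ell^2\rceil=(1+o(1))n$ pieces. By the chain rule, their laws then have divergence $O(n\delta^4)=o(1)$.

It remains to bound the probability of aborting. In the actual procedure, the durations $\tau_i$ are independent copies of $\tau$ under $P_0$. At most one piece per node has been generated but not completely read. So aborting implies

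$$
\sum_{i\le n_1}\tau_i\le t^*+M\max_{i\le n_1}\tau_i.
$$

With probability tending to one, the sum exceeds $n_1-n^{2/3}$ and the maximum is at most $\ell^2$, which rules this out. The actual procedure therefore aborts with probability $o(1)$, and by Pinsker's inequality so does the ideal one. Without the cap the ideal procedure is exact, so (i) follows. ∎

## Appendix B: Proof of Theorem 2

Let $H=\lceil n^{1/m}\rceil$. Choose $n$ cubes of the regular partition with side $1/H$, with centers $x_j$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)^m$, with $0\le\varphi\le1$ and $\varphi(0)=1$. For independent fair signs $s_j$, put

$$
g_s(x)=\frac12-\sum_{j=1}^n\frac{s_j\beta}{2b(x_j)}\varphi(H(x-x_j)),\qquad\beta=\frac{\beta_0}{\sqrt n}.
$$

Since $\rho\ge2$, we have $\beta H^\alpha=O(\beta_0)$. So for a small fixed $\beta_0>0$, all the logistic models $\eta_{g_s}$ belong to $\mathcal H_0$.

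Consider the strategy that requests one label $Y_j$ at each point $(x_j,1/2)$. The variables $s_j(2Y_j-1)$ are independent signs with mean $\tanh\beta$. Hence

$$
D=n^{-1/2}\sum_js_j(2Y_j-1)
$$

converges in law to $N(\beta_0,1)$. If (R) simulated this strategy with $n'=(1+o(1))n$ responses, the same limit would hold for the simulated labels. We show that this is impossible.

A response in cube $j$ is equivalent to an observation $s_j\beta u_i+\xi_i$. Here $\xi_i$ is standard normal, and $u_i\in[0,1+o(1)]$ is determined by the query. Responses outside the chosen cubes carry no information. Let $n_j$ count the responses in cube $j$, and let $S_j=\sum u_i\xi_i$, summed over them.

The likelihood factors over the cubes. So, given the simulator's transcript, the signs are independent with means

$$
r_j=\tanh\Big(\beta S_j+s_j\beta^2\sum u_i^2\Big).
$$

For large $n$ this gives

$$
|r_j|\le\beta|S_j|+\min(1,2\beta^2n_j). \tag{9}
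$$

Let $\psi(y)=(1+y^2)/2$ for $|y|\le1$, and $\psi(y)=|y|$ otherwise. Then $\psi(y)\ge|y|$ and $\psi''=\mathbf 1_{[-1,1]}$. With $\mathsf B$ a standard Brownian motion, Itô's formula gives, for $u\le1+o(1)$,

$$
\mathbb E\psi(y+u\xi)-\psi(y)=\frac12\int_0^{u^2}\Pr(|y+\mathsf B_t|\le1)\,dt\le c_0+o(1),
$$

where $c_0=\frac12\int_0^1\Pr(|\mathsf B_t|\le1)\,dt<1/2$.

Each response changes at most one $S_j$, and $\psi(0)=1/2$. Hence

$$
\sum_j\mathbb E|S_j|\le n/2+(c_0+o(1))n'.
$$

By (9), the simulated labels satisfy

$$
\mathbb ED\le n^{-1/2}\sum_j\mathbb E|r_j|\le\beta_0(1/2+c_0)+o(1).
$$

Conditional independence, Cauchy–Schwarz and (9) also give

$$
\mathbb ED^2\le1+\sum_j\mathbb Er_j^2=1+O(\beta^2n')=O(1).
$$

Convergence in law would therefore force $\mathbb ED\to\beta_0$. This contradicts $1/2+c_0<1$. ∎

## Appendix C: Proof of Theorem 3

We first record some identities. For a function $\Phi$ of $\lambda\in[0,1]$, write

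$$
\langle\Phi\rangle_\epsilon=\int_\epsilon^1\Phi(1-t^\alpha)\,mt^{m-1}dt,
$$

and let $T=c_mB^2\mu_n^{-\rho}/(4n)$. Direct integration and (5) give

$$
T\langle\lambda(1-\lambda)\rangle_0=L^2\mu_n^2,\qquad T\langle\lambda^2\rangle_0=\frac2\rho L^2\mu_n^2,\qquad T\langle\lambda\rangle_0=\Psi_n. \tag{10}
$$

*The prior.* Fix $L'<L$, numbers $\epsilon,\delta\in(0,1)$ and an integer $J$. Partition $[0,1]^m$ into cubes $Q_j$ of side $1/J$, and let $b_j=\sup_{Q_j}b$. Then $b\ge(1-\omega_J)b_j$ on $Q_j$, where $\omega_J\to0$ as $J\to\infty$.

In this appendix, $B$, $\mu=\mu_n$ and $T$ are computed for the step function $(b_j)$ and the radius $L'$. We write $p_j$ for the corresponding values of $p^*$. Put

$$
W_j=(b_j/\mu^2)^{1/(2\alpha)},\qquad\sigma_j^2=\frac1{4nb_j^2p_j},
$$

$$
\Xi_j=\{\xi\in2\pi J\mathbb Z^m:\epsilon W_j\le|\xi|<W_j\},\qquad\lambda_{j\xi}=1-(|\xi|/W_j)^\alpha.
$$

Note that $b_j\sigma_j^2c_mW_j^m=Tp_j$. So for continuous $\Phi$, convergence of Riemann sums gives

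$$
b_j\sigma_j^2\sum_{\xi\in\Xi_j}\Phi(\lambda_{j\xi})=TJ^{-m}p_j\big(\langle\Phi\rangle_\epsilon+o(1)\big). \tag{11}
$$

For each pair $\pm\xi$, let $e_\xi$ and $e_{-\xi}$ be $\sqrt2J^{m/2}\cos(\xi\cdot x)$ and $\sqrt2J^{m/2}\sin(\xi\cdot x)$. These functions are orthonormal on each $Q_j$, and $e_\xi^2+e_{-\xi}^2=2J^m$.

Let $0\le\phi_j\le1$ be smooth, supported inside $Q_j$, and equal to one on a set $Q_j'$ of relative volume $1-\delta$. Take independent centered normal variables $\theta_{j\xi}$ with variances

$$
s_{j\xi}^2=\frac{\sigma_j^2\lambda_{j\xi}}{1-\lambda_{j\xi}}.
$$

The prior is the logistic model with boundary

$$
g=\frac12+\sum_j\phi_ju_j,\qquad u_j=\sum_{\xi\in\Xi_j}\theta_{j\xi}e_\xi.
$$

*The prior concentrates on the class.* Since $\phi_j$ is smooth,

$$
\|\phi_je^{i\xi\cdot x}\|_\alpha^2=|\xi|^{2\alpha}(\|\phi_j\|^2+o(1))\quad\text{as }|\xi|\to\infty.
$$

Also $\|\phi_j\|^2\le J^{-m}$ and $|\xi|^{2\alpha}=b_j(1-\lambda_{j\xi})^2/\mu^2$. By independence, (11) and (10),

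$$
\mathbb E\|g\|_\alpha^2\le\frac{1+o(1)}{\mu^2}\sum_{j,\xi}b_j\sigma_j^2\lambda_{j\xi}(1-\lambda_{j\xi})\le L'^2+o(1).
$$

Multiplication by $\phi_j$ is bounded on the Sobolev space. Hence $\|g\|_\alpha$ is a Lipschitz function of the standardized $\theta_{j\xi}$, with constant $O(n^{-1/2}/\mu)$, which is a negative power of $n$. By Gaussian concentration, the event $\|g\|_\alpha>L$ is negligible.

Next, (11) gives $\mathrm{Var}\,u_j(x)\le C\mu^2$, with $C$ independent of $n$ and $\delta$. Each $u_j$ is a trigonometric polynomial of degree $O(W_j)$. By Bernstein's inequality, its gradient is $O(W_j\|u_j\|_\infty)$. Its supremum is therefore at most twice its maximum on a grid of $O(W_j^m)$ points. A union bound shows that $\|u_j\|_\infty\le\mu\ell$ for all $j$, outside a negligible event. The $\gamma$-Hölder constant of $g$ is then $O(\mu^{1-\gamma/\alpha}\ell)=o(1)$.

So there is an event $\Omega$, with negligible complement, on which $\eta_g\in\mathcal S_b$ and $\|g-1/2\|_\infty\le\mu\ell$.

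*From classifiers to coefficients.* Since we are bounding a Bayes risk, we may take the strategy and the classifier to be deterministic. The function $\eta_g$ increases in $z$. Replacing each vertical section of $\widehat G_n$ by the top interval of the same length therefore does not increase the risk.

Clip the resulting boundary to $[1/2-\mu\ell,\,1/2+\mu\ell]$ and call it $\hat g$. On $\Omega$,

$$
\mathcal E(\widehat G_n)\ge\int\!\!\int_0^{|\hat g-g|}\tanh(2bt)\,dt\,dx=(1-o(1))\int b\,(\hat g-g)^2.
$$

By Cauchy–Schwarz, the complement of $\Omega$ contributes $o(\mu^2)$ to the expectation of the last integral.

Let $\hat\theta_{j\xi}=\int_{Q_j'}(\hat g-1/2)e_\xi$. Bessel's inequality gives

$$
\sum_\xi(\hat\theta_{j\xi}-\theta_{j\xi})^2\le\int_{Q_j'}(\hat g-g)^2+\int_{Q_j\setminus Q_j'}u_j^2.
$$

Hence the supremum risk over $\mathcal S_b$ is at least

$$
(1-\omega_J-o(1))\sum_{j,\xi}b_j\,\mathbb E(\hat\theta_{j\xi}-\theta_{j\xi})^2-\Lambda C\delta\mu^2-o(\mu^2). \tag{12}
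$$

*The information bound.* Let $I_{j\xi}$ be the Fisher information of the transcript about $\theta_{j\xi}$, averaged over the prior. The van Trees inequality [23] states that

$$
\mathbb E(\hat\theta_{j\xi}-\theta_{j\xi})^2\ge(I_{j\xi}+s_{j\xi}^{-2})^{-1}.
$$

It applies because the prior is Gaussian and the finitely many label sequences have smooth positive probabilities with bounded derivatives. Using $1/(1+y)\ge1-y$ for $y>-1$, we get

$$
\mathbb E(\hat\theta_{j\xi}-\theta_{j\xi})^2\ge\sigma_j^2\big[\lambda_{j\xi}-\lambda_{j\xi}^2(\sigma_j^2I_{j\xi}-1)\big]. \tag{13}
$$

A logistic label at $(x,z)$ has information $4b^2\cosh^{-2}(2b(z-g))\le4b(x)^2$ about $g(x)$. The scores of successive labels are martingale differences, so these informations add under any strategy.

Let $n_j$ be the expected number of labels requested above $Q_j$, and put $y_j=J^mn_j/(np_j)$. Then

$$
I_{j\xi}+I_{j,-\xi}\le8b_j^2J^mn_j=2y_j/\sigma_j^2.
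$$

The $y_j$ are bounded as $n\to\infty$. Summing (13) over the pairs $\pm\xi$ and applying (11) gives

$$
\sum_{j,\xi}b_j\,\mathbb E(\hat\theta_{j\xi}-\theta_{j\xi})^2\ge T\sum_jJ^{-m}p_j\big[\langle\lambda\rangle_\epsilon-\langle\lambda^2\rangle_\epsilon(y_j-1)\big]-o(T).
$$

Now $\sum_jJ^{-m}p_j=\sum_jJ^{-m}p_jy_j=1$. So the right side equals $T\langle\lambda\rangle_\epsilon-o(T)$, whatever the strategy.

Insert this in (12) and divide by $\Psi_n(b)$. Let $n\to\infty$, then $\delta\to0$, and finally $\epsilon\to0$, $J\to\infty$ and $L'\to L$. By (10), the lower bound tends to one. ∎

## Appendix D: Proof of Theorem 4

All estimates below are uniform over $\mathcal S$. We write $\Psi_n=\Psi_n(b)\asymp n^{-2/(2+\rho)}$. The excess risk is at most one, so negligible events may be discarded.

*Step 1.* This step uses $O(h^{-m-7})=n^{o(1)}$ labels. By Hoeffding's inequality, all values of $\hat\eta$ are accurate to within $h^2$, except on a negligible event of probability $O(h^{-m-2}e^{-2/h})$.

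At the center of each cube, (2) then gives $|g_0-g|\le(\Lambda+1)h^2$, and (3) gives $|\hat b-b|=O(h^\gamma)$. By Hölder continuity,

$$
\|g_0-g\|_\infty+\|\hat b-b\|_\infty=O(h^\gamma)=o(\Delta).
$$

So for large $n$ the band contains $g$ and lies in $[0,1]$. In particular, clipping moves no value away from $g$.

For every $f$ in the band, (3) yields

$$
|\mathcal Nf-g|\le\epsilon_n|f-g|,\qquad\mathcal E(\mathrm{epi}\,f)\le(1+o(1))\int\hat b\,(f-g)^2. \tag{14}
$$

Here $\epsilon_n=O(\Delta^\gamma)$, which tends to zero faster than every power of $1/\ell$.

*Step 2.* By Hoeffding's inequality, each measured coefficient differs from its conditional mean by more than $t_n$ with probability at most $2e^{-c\ell^2}$, for some $c>0$. Outside a negligible event, this never happens.

Let $\vartheta_k$ be the coefficients of $g$ in the real basis. If $|\zeta|\le t_n$, soft-thresholding $\vartheta_k+\zeta$ gives a value within $\min(|\vartheta_k|,2t_n)$ of $\vartheta_k$. Soft-thresholding is also 1-Lipschitz. Therefore

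$$
\|f_i-g\|\le\|\mathcal Nf_{i-1}-g\|+\Big(\sum_{|k|\le n}\min(\vartheta_k^2,4t_n^2)+\sum_{|k|>n}\vartheta_k^2\Big)^{1/2}.
$$

Splitting the first sum at $|k|=n^{1/(2\alpha+m)}$ shows that the last term is $\tilde O(\sqrt{\Psi_n})$. Iterating with (14) gives $\|f_\ell-g\|=\tilde O(\sqrt{\Psi_n})$.

One more application of (14) removes the logarithms. With $\tilde g=\mathcal Nf_\ell$,

$$
\|\tilde g-g\|^2=o(\Psi_n). \tag{15}
$$

We now condition on Steps 1 and 2. For each candidate define

$$
\mathcal B_K=\int\hat b\,(K\tilde g-\tilde g)^2,\qquad\mathcal R_K=\mathcal B_K+\mathcal V_K.
$$

Let $K_*$ be a candidate that minimizes $\mathcal R_K$, with value $\mathcal R_*$.

*Step 3.* We have $\mathcal B_K=\int\tilde g\,A_K\tilde g+\int\hat b\tilde g^2$. So by (6), the selection criterion is unbiased for $\mathcal R_K$, up to a term common to all candidates. Put

$$
A=A_K-A_{K_*}=(I-K)^\top\hat b(I-K)-(I-K_*)^\top\hat b(I-K_*),
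$$

where $I$ is the identity, and let

$$
D_K=\iint A\,dZ_1dZ_2-\int\tilde g\,A\tilde g.
$$

Write $Z_i=\tilde g\,dx+\zeta_i$. By (6), $\mathrm{Var}\int\psi\,d\zeta_i\le v\|\psi\|^2$ with $v=O(\ell/n)$. The variable $D_K$ is the sum of two linear terms and one bilinear term in $\zeta_1,\zeta_2$, and these three terms are uncorrelated. Applying the variance bound once to each linear term and twice to the bilinear term gives

$$
\mathbb ED_K^2\le2v\|A\tilde g\|^2+v^2\|A\|_{\rm HS}^2,
$$

where HS denotes the Hilbert–Schmidt norm.

Every candidate has $\|K\|\le J^m\le\ell^m$. Since $a\ge1$, all designs are bounded above and below by constants, so $\|K\|_{\rm HS}^2=O(n\mathcal V_K)$. Using $\mathcal R_*\le\mathcal R_K$, we obtain

$$
\|A\tilde g\|^2=\tilde O(\mathcal R_K),\qquad\|A\|_{\rm HS}^2=\tilde O(n\mathcal R_K),\qquad\mathbb ED_K^2=\tilde O(\mathcal R_K/n).
$$

The selected candidate $\widehat K$ satisfies

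$$
\mathcal R_{\widehat K}\le\mathcal R_*+|D_{\widehat K}|\le\mathcal R_*+\frac{\mathcal R_{\widehat K}}\ell+\ell\sum_K\frac{D_K^2}{\mathcal R_K}.
$$

There are $O(\ell^6)$ candidates, so

$$
\mathbb E\mathcal R_{\widehat K}\le(1+o(1))\mathcal R_*+\tilde O(1/n). \tag{16}
$$

*Step 4.* This step uses $(1-o(1))n$ labels. By (6), the conditional expectation of $\int\hat b\,(\widehat KZ-\tilde g)^2$ given Step 3 is at most $(1+o(1))\mathcal R_{\widehat K}$. Combining this with (14)–(16) and the triangle inequality gives

$$
\mathbb E\,\mathcal E(\widehat G_n)\le(1+o(1))\mathcal R_*+o(\Psi_n).
$$

It remains to show that $\mathcal R_*\le(1+o(1))\Psi_n$.

*A good candidate.* Fix $J$. For large $n$, the list contains a candidate with this $J$, with $\alpha-\ell^{-2}<a\le\alpha$, and with $\mu=(1+o(1))\mu_n$. Write $b_j=b(x_j)$. Since $\ell^{-2}\log(1/\mu)\to0$, this candidate's cutoff frequencies and design satisfy

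$$
W_j:=\big(\hat b(x_j)/\mu^2\big)^{1/(2a)}=(1+o(1))(b_j/\mu_n^2)^{1/(2\alpha)},\qquad p=(1+o(1))p^*.
$$

Below, $\omega_J$ denotes quantities of order $J^{-\gamma}$. They come from the variation of $b$ over the support of $\chi_j$.

*Its bias.* Let $u$ have Fourier coefficients $|2\pi k|^ag_k$, so that $\|u\|\le L$. Let $M_j$ be the Fourier multiplier $q(2\pi k/W_j)$, where $q(\xi)=\min(1,|\xi|^{-a})$. Then $\|M_j\|\le1$ and

$$
g-F_j*g=\mu\,\hat b(x_j)^{-1/2}M_ju.
$$

Jensen's inequality with the weights $\chi_j$ gives

$$
\int\hat b\,(Kg-g)^2\le(1+\omega_J+o(1))\,\mu^2\sum_j\|\sqrt{\chi_j}\,M_ju\|^2.
$$

The function $q$ is $\alpha$-Lipschitz. So the commutator of $M_j$ with multiplication by $e^{2\pi ik\cdot x}$ has norm at most $2\pi\alpha|k|/W_j$, which tends to zero. Approximating $\sqrt{\chi_j}$ uniformly by trigonometric polynomials shows that its commutator with $M_j$ also tends to zero in norm. Thus

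$$
\sum_j\|\sqrt{\chi_j}\,M_ju\|^2\le\sum_j\|\sqrt{\chi_j}\,u\|^2+o(1)\le L^2+o(1).
$$

Since $\|K\|\le J^m$, (15) lets us replace $g$ by $\tilde g$. We obtain

$$
\mathcal B_K\le(1+\omega_J+o(1))L^2\mu_n^2.
$$

*Its variance.* Convergence of Riemann sums gives

$$
\|F_j\|^2=(1+o(1))\,c_m\,b_j^{\rho/2}\mu_n^{-\rho}\langle\lambda^2\rangle_0.
$$

The probability density $F_j^2/\|F_j\|^2$ has $k$th Fourier coefficient

$$
\frac{\sum_{k'}\lambda_j(k')\lambda_j(k'+k)}{\sum_{k'}\lambda_j(k')^2}=1+O(|k|/W_j).
$$

It therefore converges weakly to a point mass at zero, and its convolution with $\chi_j$ converges uniformly to $\chi_j$.

By Jensen's inequality, $K(x,x')^2\le\sum_j\chi_j(x)F_j(x-x')^2$. Hence

$$
\mathcal V_K\le(1+\omega_J+o(1))\,\frac{c_m\mu_n^{-\rho}\langle\lambda^2\rangle_0}{4n}\int\frac{b^{(\rho-2)/2}}{p^*}.
$$

The integral equals $B^2$. By (10), this gives

$$
\mathcal V_K\le(1+\omega_J+o(1))\frac2\rho L^2\mu_n^2.
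$$

Adding the bias and the variance, $\mathcal R_*\le(1+\omega_J+o(1))\Psi_n$ for every fixed $J$. Letting $J\to\infty$ completes the proof. ∎
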